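# On the Number of Relaxation Subproblems Needed to Solve a Strongly Monotone Variational Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxation algorithms replace a variational inequality by a sequence of simpler subproblems. Magnanti and Perakis asked whether f-monotonicity makes the averages of general iterative schemes converge to a solution. We show that it does not, and that in the worst case no other use of the subproblem solutions is efficient either.

We construct smooth, strongly monotone two-player games with $n$ variables and a condition number polynomial in $n$. On these games, every randomized method that sees only exact best responses needs $2^{\Omega(n^{1/5})}$ of them to approximate the equilibrium to within a tenth of the diameter of the feasible set. The projection algorithm solves the same games in polynomially many steps. A bound $2^{n^c}$, with $c>0$, holds for the diagonalization (PIES) subproblems on a polytope that we construct.

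Conversely, for fixed relative accuracy and a suitably bounded problem function with condition number $\kappa$, we show that $2^{O(\kappa^2\log^2\kappa)}$ subproblems suffice in every dimension. The lower bounds apply to methods that neither modify the subproblems nor evaluate the problem function.

## 1 Introduction

We study the variational inequality

$$VI(f,K):\quad \text{find } x^{opt}\in K \text{ such that } f(x^{opt})\cdot(x-x^{opt})\ge 0\quad\forall x\in K, \tag{1}$$

where $K\subset R^n$ is compact and convex, with diameter $\Delta$. We assume that for some $0<\mu\le L$,

$$[f(x)-f(y)]\cdot(x-y)\ge\mu\|x-y\|^2,\qquad \|f(x)-f(y)\|\le L\|x-y\|, \tag{2}$$

and we call $\kappa=L/\mu$ the condition number. Such a function is f-monotone (cocoercive) with constant $\mu/L^2$, and (1) has a unique solution. The projection algorithm with step $\mu/L^2$ contracts by the factor $(1-\kappa^{-2})^{1/2}$. It therefore reaches accuracy $\theta\Delta$ in $O(\kappa^2\log(1/\theta))$ steps.

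The general iterative scheme of Dafermos [7] uses a function $g(x,y)$ that is strongly monotone in $x$ and satisfies $g(y,y)=f(y)$. It moves from $y$ to the solution $T(y)$ of the subproblem $VI(g(\cdot,y),K)$. A *relaxation scheme* divides the variables into blocks and sets $g_i(x,y)=f_i(x_i,y_{-i})$. For these schemes we require (2) on a box that contains $K$. We consider three classical cases.

* **Best response.** There are two blocks, $K$ is a product, and $f_i$ is the gradient of player $i$'s cost in that player's own variables. Then $T$ returns the two best responses. Games satisfying (2) belong to the class studied by Rosen [18].
* **Diagonalization.** Every block is a single variable. This is the PIES algorithm of Ahn and Hogan [1], which is also standard in traffic assignment [6].
* **Linearization** [17]. Here $g(x,y)=f(y)+\rho^{-1}A(y)(x-y)$, with $A(y)$ symmetric and positive definite.

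The classical convergence theorems impose a norm condition on $g$. Magnanti and Perakis [14] related this condition to f-monotonicity, and they proved that the averages of the relaxation iterates converge when a norm condition holds only as a weak inequality. They closed by asking whether some form of f-monotonicity of $f$ guarantees convergence of the averages for linearization algorithms and more general schemes. They later studied other averaging rules [15].

Positive results are known under additional structure. Best responses converge linearly when the players share a smooth, strongly convex cost [4]. They converge in continuous time when the game is convex-concave and zero-sum [12]. Schemes built on a fixed convex auxiliary function converge under cocoercivity [22], and there are related results for Hessian metrics [16]. Monotone games can also be solved by adding proximal terms to the subproblems [19], [23].

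A counterexample to one averaging rule would leave open the possibility of a better rule. We therefore ask whether the solutions of the subproblems contain enough information to solve (1) efficiently by any means. Our main result, Theorem 3, shows that they do not. In each of the three cases, there are problems whose dimension and condition number are polynomial in a parameter $D$ and which require $2^D$ subproblems. The hard games consist of a strongly convex common cost plus a known bilinear zero-sum payment. They thus combine the two classes in which best responses are known to work. Theorem 4 shows that this growth in $\kappa$ is optimal up to the power of $\kappa$ in the exponent.

We know of no earlier bound of this kind for monotone problems. The exponential lower bound of Hirsch, Papadimitriou and Vavasis [10] concerns general Lipschitz maps. Hazan and Koren [9] proved a lower bound of about $\sqrt N$ for $N\times N$ zero-sum games with best response oracles, which is less than the dimension of those games. Zhang and Sandholm [21] proved exponential lower bounds for one particular method, the double oracle algorithm.

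Several ingredients of our proofs are borrowed:

* The game in which the larger number wins appears as an obstruction in [8] and [21]. We factor its payoff matrix by the classical dyadic decomposition of intervals.
* Hiding a chain of information in random, nearly orthogonal vectors follows [20] and [5].
* Lemma 1 is a quantitative, diagonal version of the fact that two vector fields at an acute angle are related by a metric [3].
* The search in Section 5 is related in spirit to the exponential bounds for oracle-based online learning in [2] and [13].

Section 2 shows that the three schemes can follow prescribed directions, and it answers the question about averages. Section 3 constructs directions that reveal the solution very slowly. Section 4 proves the lower bound, Section 5 proves the upper bound, and Section 6 lists open questions. We end this introduction with two definitions.

**Definition 1.** *A $T$-method with $q$ subproblems knows $K$ and the family from which the problem is drawn. It adaptively submits $q$ points $y\in K$, receives each $T(y)$ exactly, and then outputs a point of $K$. It may use randomization and unlimited computation. It has no other access to $f$ or $g$.*

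This definition covers damping, weighted averaging, extrapolation within $K$, and finite-difference Newton methods for the equation $y=T(y)$.

**Definition 2.** *Fix a smooth, even probability density $k$ supported in $[-1,1]$. For a locally bounded measurable function $\varphi$ on $R^p$ and $0<r\le1$, let $\varphi^{[r]}$ be its convolution with $\prod_i (\sqrt p/r)\,k(x_i\sqrt p/r)$.*

We use the following standard properties. The function $\varphi^{[r]}$ is smooth, and $\varphi^{[r]}(x)$ is an average of values of $\varphi$ within distance $r$ of $x$. Affine functions are unchanged. If $\varphi$ is convex, then $\varphi^{[r]}$ is convex and $\varphi^{[r]}\ge\varphi$. If $|\varphi|\le H$, then differentiating the kernel bounds each partial derivative of order $j\le2$ by $H(C\sqrt p/r)^j$. Throughout the paper, $C$ denotes an absolute constant whose value may change.

## 2 On the directions that a scheme can follow

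Fix an integer $p\ge2$ and a number $M\ge2$. In this section, a quantity is *moderate* if it is bounded by $(pM)^C$.

### 2.1 Acute pairs and diagonal scalings

Let

$$\Omega(M)=\{(h,v)\in R^p\times R^p:\ \|h\|\le M,\ \|v\|\le M,\ h\cdot v\ge 1/M\},\qquad \alpha=1/(2M^3).$$

**LEMMA 1:**

There are a moderate integer $n_0$, an $n_0\times p$ matrix $B$ with $B^tB=I$, and smooth functions $d_1,\dots,d_{n_0}:R^{2p}\to[\alpha,\infty)$ such that

$$B^t\,\mathrm{diag}(d(h,v))\,B\,v=h\qquad\forall (h,v)\in\Omega(M).$$

These objects depend only on $p$ and $M$. The functions $d_i$ and their derivatives of orders one and two are moderate on $R^{2p}$.

**Proof:**

Set $M'=4M$, $H=3pM'^4$, $\eta=1/(4pM'H)$ and $Q=\lceil\pi M'/\eta\rceil$. In each coordinate plane of $R^p$, take $Q$ equally spaced unit vectors. List all of them as $b_1,\dots,b_{n_0}$. Then $\sum_i b_ib_i^t=\nu I$, where $\nu=Q(p-1)/2$. Let $B$ have the rows $b_i^t/\sqrt\nu$.

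Let $(h,v)\in\Omega(M')$, and let $l$ be the first index that maximizes $|v_l|$. Since $\|v\|\ge M'^{-2}$, we have $|v_l|\ge 1/(\sqrt p\,M'^2)$. Put $\lambda=h\cdot v/(p-1)$ and define

$$h^{(k)}=h_ke_k+\frac{\lambda-h_kv_k}{v_l}\,e_l\qquad(k\ne l),$$

where the $e_k$ are the coordinate vectors. Direct calculation gives

$$\sum_{k\ne l}h^{(k)}=h,\qquad h^{(k)}\cdot v=\lambda\ge\frac1{pM'},\qquad\|h^{(k)}\|\le H.$$

The unit vector along $h^{(k)}$ therefore has inner product at least $4\eta$ with $v$. It lies between two consecutive vectors $b_i$ of the $(k,l)$ plane. Both are within distance $2\pi/Q$ of it, so both satisfy $b_i\cdot v\ge2\eta$. Moreover, $h^{(k)}$ is a combination of these two vectors with coefficients in $[0,H]$.

Summing over $k$, we obtain measurable functions $c_i$ on $\Omega(M')$ with

$$h=\sum_i c_i(h,v)\,b_i,\qquad 0\le c_i\le H,\qquad c_i=0\ \text{ if } b_i\cdot v<2\eta .$$

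Extend them by zero to $R^{2p}$.

Since $\eta\le1/(20M^2)$, the $\eta$-neighborhood of $\Omega(2M)$ lies in $\Omega(M')$. Hence $h=\sum_i c_i^{[\eta]}(h,v)\,b_i$ on $\Omega(2M)$. Also, $c_i^{[\eta]}$ vanishes where $b_i\cdot v<\eta$. The quotient $\bar d_i=c_i^{[\eta]}/(b_i\cdot v)$, defined as zero on that region, is thus smooth and nonnegative. It and its first two derivatives are moderate.

Finally, set

$$d_i(h,v)=\alpha+\nu\,\bar d_i(h-\alpha v,v).$$

If $(h,v)\in\Omega(M)$, then $(h-\alpha v,v)\in\Omega(2M)$. Therefore $B^t\mathrm{diag}(d)Bv=\alpha v+(h-\alpha v)=h$. Q.E.D.

### 2.2 The realization theorem

We start from a strongly monotone function $h$ and a map $R$ that assigns a target to each point.

**ASSUMPTIONS**

A1. $K_0\subset R^p$ is compact and convex, and it lies in the ball of radius $M$ about the origin.

A2. $h(y)=\nabla F(y)+Jy$, where $F$ is smooth on $R^p$, $\nabla^2F\succeq I/M$, $J^t=-J$ and $\|J\|\le M$.

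A3. $R:R^p\to K_0$ is smooth. We write $v(y)=y-R(y)$.

A4. $\|h\|\le M$ and $\|v\|\le M$ on $K_0$. The first and second derivatives of $h$ and $v$ are bounded by $M$ on $R^p$.

Let $y^*$ be the solution of $VI(h,K_0)$, and define

$$G=\{y\in K_0:\ h(y)\cdot v(y)\ge1/M\},\qquad S_\varepsilon(y)=y+\varepsilon(R(y)-y).$$

For $0<\varepsilon\le1$, the map $S_\varepsilon$ carries $K_0$ into itself. The next theorem produces subproblems whose solutions on $G$ reveal $R$ and nothing else.

**THEOREM 1:**

Under A1–A4, there is an $\varepsilon\in(0,1/4]$, depending only on $p$ and $M$, for which the following statements hold.

1. There is a smooth two-player game on $K_0\times K_0$ whose function $f$ satisfies (2) there with a moderate condition number. The costs are $\Psi(x,y)\pm\frac12x^tJy$, with $\Psi$ strongly convex. The equilibrium is $(y^*,y^*)$, and the best response map satisfies
$$T(x,y)=(S_\varepsilon(y),\,x)\qquad\forall x\in K_0,\ y\in G.$$

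2. There is a smooth function $f$ that satisfies (2) on all of $R^{2n_0}$ with a moderate condition number. On $K=BK_0\times BK_0$, the solution is $(By^*,By^*)$, and the diagonalization map satisfies
$$T(Bx,By)=(BS_\varepsilon(y),\,Bx)\qquad\forall x\in K_0,\ y\in G.$$

3. There is a smooth, symmetric, positive definite $A(y)$, with $\|A\|$ and $\|A^{-1}\|$ moderate, whose linearization map for $VI(h,K_0)$ equals $S_\rho$ on $G$ for every $\rho\in(0,1]$.

**Proof:**

We begin with part 3. Let

$$A(y)=B^t\,\mathrm{diag}\big(d(h(y),v(y))\big)\,B .$$

By Lemma 1 and A4, $A\succeq\alpha I$, and $A$ and its first two derivatives are moderate. Furthermore,

$$A(y)v(y)=h(y)\qquad\forall y\in G. \tag{3}$$

For $y\in G$, the function $h(y)+\rho^{-1}A(y)(x-y)$ therefore vanishes at the feasible point $x=S_\rho(y)$.

*Part 1.* Choose a moderate $\Lambda\ge2M^2$ with $A\preceq\Lambda I$. Then $\|\nabla F\|\le\Lambda$ on $K_0$. For $\xi\in R^p$, put

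$$q_1(\xi,y)=\nabla F(y)\cdot\xi+\tfrac12\xi^tA(y)\xi,\qquad q_2(\xi)=\Lambda(\|\xi\|^2-4M^2).$$

Let $\omega=\max(\cdot,0)^{[1]}$. This function is convex, satisfies $0\le\omega'\le1$, and equals $\max(s,0)$ for $|s|\ge1$. Define

$$\Theta=q_2+\omega(q_1-q_2).$$

Let $y\in K_0$. If $\|\xi\|\le M$, then $q_1-q_2\ge\Lambda(3M^2-M)>1$, so $\Theta=q_1$ near $(\xi,y)$. If $\|\xi\|\ge5M$, then $q_1-q_2<-1$, so $\Theta=q_2$ near $(\xi,y)$. It follows that all second derivatives of $\Theta$ are moderate on $R^p\times K_0$. In addition,

$$\Theta_{\xi\xi}\succeq\omega'A+2\Lambda(1-\omega')I\succeq\alpha I .$$

Set

$$\Phi(x,y)=F(y)+\varepsilon\,\Theta\Big(\frac{x-y}\varepsilon,\,y\Big).$$

The first player chooses $x$ and pays $\Phi+x^tJy$. The second chooses $y$ and pays $\Phi$. Thus $f=\nabla\Phi+(Jy,0)$.

Take a direction $(\dot x,\dot y)$ and write $\dot w=\dot x-\dot y$. Since $\dot y^tJ\dot y=0$, the quadratic form of $\nabla f$ in this direction is

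$$\dot y^t\nabla^2F\dot y+\varepsilon^{-1}\dot w^t\Theta_{\xi\xi}\dot w+2\dot w^t\Theta_{\xi y}\dot y+\varepsilon\,\dot y^t\Theta_{yy}\dot y+\dot w^tJ\dot y .$$

For a moderate $\Gamma\ge1$ that does not depend on $\varepsilon$, this is at least

$$\frac\alpha\varepsilon\|\dot w\|^2-\Gamma\|\dot w\|\|\dot y\|+\Big(\frac1M-\varepsilon\Gamma\Big)\|\dot y\|^2. \tag{4}$$

Choose $\varepsilon=\min\{1/(4M\Gamma),\ \alpha/(M\Gamma^2+1)\}$. Using $\Gamma\|\dot w\|\|\dot y\|\le M\Gamma^2\|\dot w\|^2+\|\dot y\|^2/(4M)$, we see that (4) is at least

$$\|\dot w\|^2+\frac{\|\dot y\|^2}{2M}\ \ge\ \frac{\|\dot x\|^2+\|\dot y\|^2}{6M}.$$

Since $1/\varepsilon$ is moderate, so is $\|\nabla f\|$. This proves (2) with a moderate condition number. If $\Psi=\Phi+\frac12x^tJy$, then $f-\nabla\Psi=\frac12(Jy,Jx)$ is a skew-symmetric linear map, so $\Psi$ is strongly convex.

Each cost is strongly convex in the player's own variables. A feasible stationary point is therefore the best response. For the second player,

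$$\nabla_y\Phi(x,x)=\nabla F(x)-\Theta_\xi(0,x)+\varepsilon\Theta_y(0,x)=0,$$

so the best response to $x$ is $x$.

For the first player, let $y\in G$ and $x=S_\varepsilon(y)$. Then $\xi=-v(y)$ has norm at most $M$. The gradient of the first player's cost is $\nabla F(y)-A(y)v(y)+Jy$, which vanishes by (3).

Finally, $f(y,y)=(h(y),0)$, so $(y^*,y^*)$ is the equilibrium.

*Part 2.* For $Y\in R^{n_0}$, let

$$\tilde h(Y)=Bh(B^tY)+(I-BB^t)Y,\qquad \tilde d_i(Y)=d_i\big(h(B^tY),v(B^tY)\big).$$

The function $\tilde h$ is strongly monotone with modulus $1/M$. Choose a smooth $\sigma:R\to R$ with $0\le\sigma'\le1$, $|\sigma|\le M+1$, and $\sigma(s)=s$ for $|s|\le M$. With $\xi=(X-Y)/\varepsilon$, define

$$\psi_i(\xi,Y)=\alpha\xi_i+(\tilde d_i(Y)-\alpha)\,\sigma(\xi_i),\qquad f(X,Y)=\big(\tilde h(Y)+\psi(\xi,Y),\ -\psi(\xi,Y)\big).$$

The matrix $\psi_\xi$ is diagonal, with moderate entries that are at least $\alpha$. The matrix $\psi_Y$ is moderate because $\sigma$ is bounded. The quadratic form of $\nabla f$ is

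$$\dot y^t\nabla\tilde h\,\dot y+\dot w^t(\nabla\tilde h+\psi_Y)\dot y+\varepsilon^{-1}\dot w^t\psi_\xi\dot w .$$

We may take $\Gamma$ large enough that (4) bounds this form from below as well. Then (2) follows as in part 1.

Consider the subproblem at $(X,Y)=(Bx,By)$, with $y\in G$, and evaluate its function at the feasible point $(X',Y')=(BS_\varepsilon(y),Bx)$. In the $i$th component of the second group, the variable $\xi_i$ equals $(X_i-Y'_i)/\varepsilon=0$. That group therefore vanishes.

In the $i$th component of the first group, $\xi_i=(X'_i-Y_i)/\varepsilon=-(Bv(y))_i$, which lies in $[-M,M]$. That group therefore equals

$$Bh(y)-\mathrm{diag}(\tilde d(Y))\,Bv(y).$$

By (3), this vector is orthogonal to the range of $B$. Hence $(X',Y')$ solves the subproblem, whose solution is unique by strong monotonicity.

Finally, $f(By,By)=(Bh(y),0)$, so $(By^*,By^*)$ solves $VI(f,K)$. Q.E.D.

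### 2.3 On the sequence of averages

**THEOREM 2:**

There is a smooth two-player game on $[-3,3]^3\times[-3,3]^3$ that satisfies (2), together with a starting point, for which the closed convex hull of the best response iterates does not contain the solution. The same holds for diagonalization on a suitable polytope, and for a suitable linearization scheme with any $\rho\le1/4$.

**Proof:**

Write a point of $R^3$ as $y=(z,s)$, with $z$ complex. Take $K_0=[-3,3]^3$, $F(y)=\|y\|^2/2$ and $Jy=(iz,0)$. Then $y^*=0$. Let

$$E=\{(z,1):\ 1/2\le|z|^2\le3/2\}.$$

Near $E$, define $R(z,s)=((2-|z|^2-i)z,\ s)$. These values lie in the interior of $K_0$. Multiplying by a smooth cutoff that equals one on $E$ extends $R$ to a map from $R^3$ into $K_0$. On $E$ we have $h\cdot v=|z|^4\ge1/4$. For large $M$, assumptions A1–A4 thus hold and $E\subset G$.

On $E$, the map $S_\varepsilon$ preserves $s$ and replaces $r=|z|^2$ by

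$$r\big[(1+\varepsilon(1-r))^2+\varepsilon^2\big].$$

For $\varepsilon\le1/4$, this function is increasing on $[1/2,3/2]$. It is at least $1/2$ at the left endpoint and at most $3/2$ at the right endpoint. Hence $S_\varepsilon(E)\subset E$.

Apply Theorem 1, starting in $E\times E$, $BE\times BE$ or $E$, respectively. Every iterate, and so every average of iterates, has $s=1$. The solution has $s=0$. Q.E.D.

**Remark:**

A smooth function that satisfies (2) has all five monotonicity properties listed in [14]. Theorem 2 therefore gives a negative answer to the question in that paper for each of them.

## 3 A monotone problem with a long chain of targets

Imagine that two players name integers between $1$ and $N$, and that the larger integer wins. Against any mixture of $1,\dots,k$, the integer $k+1$ is a winning reply, yet it says almost nothing about the solution $N$. We now embed this situation in a space whose dimension is polynomial in $\log N$.

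Fix an integer $D\ge2$, and set

$$N=2^D,\qquad \tau=\frac1{16D},\qquad \delta=\frac1{80D^2},\qquad m=\frac{10D}{\delta^2},\qquad p=3m .$$

Let $K_0=[-m^{-1/2},m^{-1/2}]^p$. We write points of $R^p$ as $x=(x^1,x^2,x^3)$, with each block in $R^m$. On $K_0$, each block has norm at most one.

Take a complete binary tree of depth $D$, and number its leaves $1,\dots,N$ from left to right. The *level* $\ell(u)$ of a node $u$ is the number of the leftmost leaf in its subtree. Attach a vector $w_u\in\{\pm m^{-1/2}\}^m$ to each node. We call these vectors *admissible* if

$$|w_u\cdot w_{u'}|\le\delta\qquad\forall u\ne u' .$$

For a leaf $j$, let $\mathcal L_j$ and $\mathcal R_j$ be the sets of nodes at which the path from the root to $j$ turns left and right. Define

$$z_j=\Big(\frac1D\sum_{u\in\mathcal L_j}w_u,\ \ \frac1D\sum_{u\in\mathcal R_j}w_u,\ \ w_j\Big)\in K_0,\qquad Z=\mathrm{conv}\{z_1,\dots,z_N\}.$$

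The monotone function is $h(x)=\nabla F(x)+Jx$, where

$$Jx=D^2(x^2,-x^1,0),\qquad F(x)=5D^2\,\mathrm{dist}(\cdot,Z)^{[\delta]}(x)+\frac{\|x\|^2}{48}.$$

To measure the weight that $x$ places on a node, we use the linear functions

$$\lambda_u(x)=D(x^1+x^2)\cdot w_u\ \ \text{ for an internal node } u,\qquad \lambda_u(x)=x^3\cdot w_u\ \ \text{ for a leaf } u.$$

Each has Lipschitz constant at most $2D$.

**LEMMA 2:**

Suppose that the vectors $w_u$ are admissible.

1. If $1\le k\le N$ and $\lambda_u(x)\le2\tau$ for every node with $\ell(u)\ge k$, then $h(x)\cdot(x-z_k)\ge1/2$.
2. The solution $y^*$ of $VI(h,K_0)$ satisfies $\lambda_N(y^*)\ge3/4$.

**Proof:**

The number $Jz_j\cdot z_k$ is a signed sum of at most $D^2$ products $w_u\cdot w_{u'}$. A product with $u=u'$ occurs only at the node where the paths to $j$ and $k$ separate. Its sign is positive if the path to $j$ turns right there, and negative otherwise. Hence

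$$|Jz_j\cdot z_k-\mathrm{sign}(j-k)|\le D^2\delta=1/80. \tag{5}$$

Similarly, $\lambda_u(z_j)$ is within $D\delta$ of one if $j$ lies in the subtree of $u$, and within $D\delta$ of zero otherwise.

Let $\bar x=\sum_j\pi_jz_j$ be the point of $Z$ nearest to $x$, where $\pi$ is a probability vector, and let $s=\|x-\bar x\|$. The total weight $\pi(u)$ of the leaves in the subtree of $u$ satisfies

$$\pi(u)\le\lambda_u(\bar x)+D\delta\le\lambda_u(x)+2Ds+D\delta. \tag{6}$$

We have $Jx\cdot x=0$ and $\|(z_k^1,z_k^2)\|\le1$. By (5),

$$Jx\cdot(x-z_k)\ge\sum_j\pi_j\,\mathrm{sign}(k-j)-\frac1{80}-D^2s .$$

Convexity of $F$ gives

$$\nabla F(x)\cdot(x-z_k)\ge F(x)-F(z_k)\ge5D^2(s-\delta)-\frac3{48}=5D^2s-\frac18 .$$

Adding these inequalities, we obtain, for all $x$ and $k$,

$$h(x)\cdot(x-z_k)\ge\sum_j\pi_j\,\mathrm{sign}(k-j)+4D^2s-\frac{11}{80}. \tag{7}$$

For part 1, use the binary expansion of $N-k+1$ to divide the leaves $k,\dots,N$ among at most $D$ complete subtrees. Their roots have level at least $k$. By (6),

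$$\sum_{j\ge k}\pi_j\le D(2\tau+2Ds+D\delta)=\frac{11}{80}+2D^2s .$$

The sum in (7) is at least $1-2\sum_{j\ge k}\pi_j$. Therefore $h(x)\cdot(x-z_k)\ge47/80>1/2$.

For part 2, take $k=N$ and $x=y^*$. The left side of (7) is then at most zero, and the sum equals $1-\pi_N$. Applying (6) to the leaf $N$ gives

$$0\ge1-\lambda_N(y^*)-D\delta-\frac{11}{80}.$$

Thus $\lambda_N(y^*)\ge3/4$. Q.E.D.

We next define the targets. For $0\le k\le N-1$, let

$$j_k(x)=1+\max\{\ell(u):\ \ell(u)\le k,\ \lambda_u(x)\ge\tau\},$$

where the maximum of the empty set is zero. Define

$$R_k=\big(z_{j_k(\cdot)}\big)^{[\delta]},\qquad R=R_{N-1}.$$

These are smooth maps from $R^p$ into $Z\subset K_0$. Every node on the path to leaf $j$ has level at most $j$. Consequently, *$R_k$ depends only on the vectors $w_u$ with $\ell(u)\le k+1$.*

We say that $x$ has *rank at most $k$* if $\lambda_u(x)<\tau/2$ for every node with $\ell(u)>k$.

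**LEMMA 3:**

Suppose that the vectors $w_u$ are admissible, and that $x$ has rank at most $k\le N-1$. Then $R(x)=R_k(x)$ and $h(x)\cdot(x-R(x))\ge1/2$.

**Proof:**

Let $\|x'-x\|\le\delta$. For every node $u$,

$$|\lambda_u(x')-\lambda_u(x)|\le2D\delta\le\tau/2.$$

Thus $\lambda_u(x')<\tau$ whenever $\ell(u)>k$, and so $j_{N-1}(x')=j_k(x')$. This proves the first claim.

Let $j=j_k(x')$. Every node of level at least $j$ satisfies $\lambda_u(x')<\tau$, and hence $\lambda_u(x)<2\tau$. Lemma 2 gives $h(x)\cdot(x-z_j)\ge1/2$. Averaging over $x'$ proves the second claim. Q.E.D.

**LEMMA 4:**

Assumptions A1–A4 hold for a number $M\le D^C$ that does not depend on the vectors $w_u$.

**Proof:**

The set $K_0$ lies in the ball of radius $\sqrt3$. Also, $\nabla^2F\succeq I/24$ and $\|J\|=D^2$. The maps $R$ and $\nabla(\mathrm{dist}(\cdot,Z)^{[\delta]})$ are obtained by smoothing functions that are bounded in norm by $\sqrt3$ and $1$, respectively. Their first and second derivatives are therefore bounded by a fixed power of $p/\delta$. Since $p=192000D^5$, all of these bounds are at most $D^C$. Q.E.D.

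## 4 The lower bound

**THEOREM 3:**

For every integer $D\ge2$, and for each of the three schemes below, there are a polytope $K$ and a finite family of smooth problems on $K$, satisfying (2) with condition number at most $D^C$, that have the following property. If the problem is drawn uniformly from the family, then every $T$-method with fewer than $2^D$ subproblems outputs a point $\hat x$ with

$$\Pr\big(\|\hat x-x^{opt}\|\le\Delta/10\big)\le2^{-D}.$$

1. *Best response.* $K$ is a cube of dimension $O(D^5)$. The costs are $\Psi(x,y)\pm\frac12x^tJy$, where $\Psi$ is strongly convex and $J$ is the same for the whole family.
2. *Diagonalization.* $K$ is a linear image of a cube, in a space of dimension at most $D^C$. Condition (2) holds on the whole space.
3. *Linearization*, with any fixed $\rho\in(0,1]$. $K$ is a cube of dimension $O(D^5)$. The matrix function $A(y)$ is part of the problem, and its eigenvalues lie in $[D^{-C},D^C]$.

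**Proof:**

Apply Theorem 1, with $M$ as in Lemma 4, to each admissible choice of vectors. This defines the three families. The set $K$, the matrix $B$ and the number $\varepsilon$ depend only on $D$. In each case, $\Delta\le\sqrt{24}<5$.

A point of $K$ has the form $(x,y)$, $(Bx,By)$ or $y$. We call $y\in K_0$ its *relevant part*. By Lemma 3 and Theorem 1, if the relevant part has rank at most $k\le N-1$, then $T$ is given by the formula of Theorem 1 with $R_k$ in place of $R$.

It suffices to prove the bound for each value of the method's random seed. We may therefore assume that the method is deterministic and submits exactly $N-1$ points. We extend it arbitrarily to sequences of answers that no problem in the family would produce.

Draw all the vectors $w_u$ independently and uniformly, without requiring admissibility. Hoeffding's inequality [11] states that, for a fixed vector $a\ne0$ and $r>0$,

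$$\Pr(a\cdot w_u\ge r)\le\exp\Big(-\frac{mr^2}{2\|a\|^2}\Big). \tag{8}$$

The tree has fewer than $2N$ nodes, and $m\delta^2/2=5D$. The vectors therefore fail to be admissible with probability at most $4N^2e^{-5D}\le1/2$.

Consider a *truncated run*, in which the $i$th submitted point is answered by the formula of Theorem 1 with $R_{i-1}$ in place of $R$. Let $y_1,\dots,y_{N-1}$ be the relevant parts of the submitted points, and let $y_N$ be the relevant part of the output.

The first $i-1$ answers use only vectors of level at most $i-1$. Hence $y_i$ is independent of every $w_u$ with $\ell(u)\ge i$. For such a node, $\lambda_u(y_i)=a\cdot w_u$, where $a$ is independent of $w_u$ and $\|a\|\le2D$. Since $\tau/(4D)\ge\delta$, inequality (8) gives

$$\Pr\big(\lambda_u(y_i)\ge\tau/2\big)\le e^{-5D}.$$

Let $\mathcal E$ be the event that $y_i$ has rank at most $i-1$ for every $i\le N$. A union bound shows that $\mathcal E$ fails with probability at most $2N^2e^{-5D}$.

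Suppose that the vectors are admissible and that $\mathcal E$ holds. Then every truncated answer equals the true answer. By induction, the truncated run is the true run. Its output satisfies $\lambda_N(y_N)<\tau/2$, whereas $\lambda_N(y^*)\ge3/4$ by Lemma 2. The function $\lambda_N$ has Lipschitz constant one, and $B$ preserves distances. Therefore

$$\|\hat x-x^{opt}\|\ge\|y_N-y^*\|>1/2>\Delta/10 .$$

Conditioned on admissibility, the probability of success is thus at most $4N^2e^{-5D}\le2^{-D}$. Q.E.D.

**Remarks:**

1. In terms of the number $n$ of variables, the bound is $2^{\Omega(n^{1/5})}$ in cases 1 and 3, and $2^{n^c}$ for some $c>0$ in case 2. The projection algorithm reaches the same accuracy with polynomially many evaluations of $f$.

2. In case 1, each player's response depends only on the other player's point. The bound therefore also covers alternating responses and every other order of play.

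3. The theorem does not cover a method that evaluates costs, changes the feasible set of a subproblem, or adds prices or proximal terms to it. It shows that some access of this kind, beyond the map $T$, is necessary for a polynomial worst-case bound.

## 5 On an upper bound that does not depend on the dimension

The examples above resemble hard fixed point problems, for which the number of queries grows with the dimension. Monotonicity does give something, however. In this section we assume that $g(y,y)=f(y)$, and that $f$ and every $g(\cdot,y)$ satisfy (2) on $K$ with the same constants. Applying (2) one block at a time shows that every relaxation scheme has this property.

**LEMMA 5:**

For all $y\in K$,

$$f(y)\cdot(y-T(y))\ge\mu\|y-T(y)\|^2\qquad\text{and}\qquad\|y-x^{opt}\|\le3\kappa\|y-T(y)\| .$$

**Proof:**

Let $x=T(y)$. To obtain the first inequality, add

$$g(x,y)\cdot(y-x)\ge0\qquad\text{and}\qquad[g(y,y)-g(x,y)]\cdot(y-x)\ge\mu\|y-x\|^2 .$$

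For the second, note that $\|f(x)-g(x,y)\|\le2L\|x-y\|$ and $g(x,y)\cdot(x-x^{opt})\le0$. Hence

$$\mu\|x-x^{opt}\|^2\le f(x)\cdot(x-x^{opt})\le2L\|x-y\|\,\|x-x^{opt}\| .$$

The triangle inequality completes the proof. Q.E.D.

**THEOREM 4:**

Let $\beta\ge1$ and $0<\theta<1$, and suppose in addition that $\|f\|\le\beta L\Delta$ on $K$. There is a deterministic $T$-method, depending only on $K$, $\kappa$, $\beta$ and $\theta$, that finds a point within distance $\theta\Delta$ of $x^{opt}$ with at most

$$\exp\big(C\kappa^2\log^2(2\beta\kappa/\theta)\big)$$

subproblems.

**Proof:**

Rescale so that $L=\Delta=1$, and set

$$\gamma=\frac{\theta^2}{9\kappa^3},\qquad\eta=\frac\gamma{16\beta\kappa},\qquad H=\Big\lceil2\kappa^2\log\frac{8\beta}\gamma\Big\rceil .$$

The method stops and outputs $y$ as soon as a submitted point satisfies $\|y-T(y)\|\le\theta/(3\kappa)$. This output is accurate enough by Lemma 5. The same lemma shows that every other submitted point yields the inequality

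$$f(y)\cdot(y-T(y))\ge\gamma, \tag{9}$$

which is linear in $f$ once $T(y)$ has been observed.

Let $V$ be the set of functions $\tilde f$ on $K$ that satisfy (2), are bounded by $\beta$, and satisfy all inequalities (9) observed so far. This set is convex, is compact in the uniform norm, and always contains $f$.

The method simulates the projection algorithm with guessed values $u_j$ of the problem function. Given the current points $y_0,\dots,y_{i-1}$ and guesses $u_0,\dots,u_{i-1}$, write

$$V_i=\{\tilde f\in V:\ \|\tilde f(y_j)-u_j\|\le\eta\ \text{ for all } j<i\}.$$

Fix $y_0\in K$ and call Search(0), where Search is the following recursive procedure.

**Search($H$):** Submit $y_H$. If the method does not stop, add (9) to the description of $V$ and return.

**Search($i$), for $i<H$:** While $V_i$ is nonempty, let $u_i$ be the point of least norm in $\{\tilde f(y_i):\tilde f\in V_i\}$, set $y_{i+1}=Pr_K(y_i-u_i/\kappa)$, and call Search($i+1$).

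Here $Pr_K$ is the Euclidean projection onto $K$.

We claim that $V_i$ is empty whenever Search($i$) returns. For $i<H$, this is the condition for leaving the loop. For $i=H$, let $\tilde f$ belong to $V_H$ before the submission, and let $\tilde x$ solve $VI(\tilde f,K)$. The contraction property of the projection algorithm gives

$$\|y_{j+1}-\tilde x\|\le\Big(1-\frac1{2\kappa^2}\Big)\|y_j-\tilde x\|+\frac\eta\kappa .$$

Hence

$$\|y_H-\tilde x\|\le e^{-H/(2\kappa^2)}+2\kappa\eta\le\frac{\gamma}{4\beta}.$$

For every $x\in K$, it follows that

$$\tilde f(y_H)\cdot(y_H-x)\le\tilde f(\tilde x)\cdot(\tilde x-x)+(\beta+1)\|y_H-\tilde x\|\le\gamma/2 .$$

The new inequality (9) therefore excludes $\tilde f$, which proves the claim.

Now let $u$ and $u'$ be consecutive guesses in one execution of the loop in Search($i$). The claim implies that $\|u'-u\|>\eta$. The set $V_i$ only shrinks during this loop, so $u'$ belongs to the convex set in which $u$ had least norm. Thus

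$$\|u'\|^2\ge\|u\|^2+\|u'-u\|^2>\|u\|^2+\eta^2 .$$

Each loop consequently runs at most $1+\beta^2/\eta^2$ times, and the method submits at most $(1+\beta^2/\eta^2)^H$ points. Search(0) cannot return, because $f\in V_0$. The method must therefore stop, and substituting the values of $\eta$ and $H$ gives the stated bound. Q.E.D.

**Remark:**

The problems of Theorem 3 satisfy $\|f\|\le M+L\Delta$ on $K$. We may take $L\ge M$, so they satisfy the hypothesis of Theorem 4 with $\beta=2$. Let $q(\kappa)$ be the worst-case number of relaxation subproblems that a deterministic method needs for accuracy $\Delta/10$, over all dimensions and all problems with condition number at most $\kappa$ and $\beta=2$. For some $c>0$ and all large $\kappa$, the two theorems give

$$2^{\kappa^c}\le q(\kappa)\le2^{C\kappa^2\log^2\kappa}.$$

Theorem 4 counts subproblems only. We make no claim about the computation between them.

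## 6 Conclusions and open questions

Strong monotonicity and Lipschitz continuity make a variational inequality easy for the projection algorithm. We have shown that they do not make it easy for methods that use only the solutions of relaxation subproblems. The averages of the iterates can stay away from the solution, and every other way of processing those solutions needs exponentially many of them in the worst case. This is already true for two players with a strongly convex common cost and a bilinear zero-sum payment.

Two questions remain open.

1. What is the true order of $\log q(\kappa)$? We have shown only that it lies between two powers of $\kappa$.
2. For which feasible sets does the lower bound for diagonalization hold? Our polytope was built for the purpose, and we do not know whether the flow polytope of a transportation network can take its place.
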